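\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dv}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\tY}{\tilde{\mathbf{Y}}}
\newcommand{\qed}{\hfill\ensuremath{\Box}}

\begin{document}

\title{Random Codebooks on Multiaccess Relay Channels: Converses for Arbitrary Relays and the Gain of Compute-and-Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multiaccess relay channels and ask whether compute-and-forward can outperform \emph{every} scheme in which the users draw independent random codebooks. The users may employ any input laws, time sharing and any number of superposition layers. The relay knows the codebooks and applies an arbitrary map. We derive a single-letter converse for this class of schemes and obtain three further results. First, on a family of two-user Gaussian channels where compute-and-forward achieves the symmetric capacity, random codebooks approach capacity if and only if the relay's channel is strong enough to decode both messages. This also holds for codebooks drawn in blocks of any fixed length. Second, on a binary network with an even number $K$ of users and $K$ relays, linear codes exceed the best single-letter random codebooks by a factor that tends to $K/2$ as the crossover probability tends to $1/2$. Third, for one Gaussian codebook per user on a Gaussian channel with any number of users and any gains, we characterize the achievable rates whenever the relay is more than one bit short of decoding any further set of users. It is then optimal to decode what can be decoded and to compress the rest without using the codebooks.
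\end{abstract}

\section{Introduction}\label{secI}

In network coding, an intermediate node forwards a function of several messages \cite{ACLY00}. Compute-and-forward \cite{NG11} lets the channel do part of this work. If the users share a lattice code, a relay can decode a sum of their codewords at rates at which it could decode none of the messages. El Soussi, Zaidi and Vandendorpe \cite{SZV12} applied this idea to the two-user half-duplex multiaccess relay channel. They found channel conditions under which it improves on amplify-and-forward, decode-and-forward and compress-and-forward.

This is a comparison between achievable rates, as are those made for relay networks in \cite{NG11,NG08}. It leaves open whether the gain is due to the lattices or to shortcomings of the three competitors. A relay that knows the codebooks could send a list, a soft estimate, or the index of a quantizer fitted to the codewords. Moreover, the destination wants all messages, so that no linear function is built into the problem, in contrast with that of K\"orner and Marton \cite{KM79}. To attribute the gain to the structure of the codes, one needs a converse that covers every relay operation on unstructured codes.

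The closest earlier results are of three kinds. Bandemer, El Gamal and Kim \cite{BEK15} found the optimal rates of random superposition codebooks on interference networks, which have no relays. Capacity results are known for \emph{oblivious} relays, which are denied the codebooks by assumption \cite{SSSK08,SES11,EZCS19}. Finally, for one user transmitting above the capacity of its link, Peleg, Sanderovich and Shamai \cite{PSS07} showed that a good binary code gives no extrinsic information on its symbols. In the same regime Wu and Xie \cite{WX09} asked whether knowing the codebook helps a relay, and showed that it does not for lossless compression. A characterization of relay capacity over all codes by decoding and compression was recently proposed in \cite{P26} and refuted in \cite{S26}. Our converses concern random ensembles only.

\subsection{Contributions}

We establish a single-letter converse for independent random codebooks and arbitrary relay maps (Proposition~\ref{p1}). It has two consequences.

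On a family of Gaussian channels, the first scheme of \cite{SZV12} achieves the symmetric capacity. Below a sharp threshold on the gains to the relay, no ensemble drawn in blocks of a fixed length approaches it. For each block length, the advantage of compute-and-forward extends to an open set of gains (Proposition~\ref{p3}). On a binary network with $K$ users and $K$ relays, $K$ even, single-letter ensembles achieve at most a fraction $2/K+1-2p$ of capacity, where $p$ is the crossover probability (Proposition~\ref{p4}). The gain from structure is thus unbounded.

We also give an exact result (Proposition~\ref{p2}). With one Gaussian codebook per user, decoding a subset of the users and compressing the rest obliviously is optimal, provided that the relay misses every further set of users by more than one bit. The difficulty is that the codebooks of several users contain far fewer independent codewords than there are message tuples. We show that the relevant part of the relay map can be summarized by about $2^{n/2}$ samples, whatever the gains, and that such a summary cannot be tailored to the transmitted codewords.

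\subsection{Outline and Notation}

Section~\ref{secII} gives the model. Section~\ref{secIII} contains the converses, and Section~\ref{secIV} compares them with compute-and-forward. Section~\ref{secV} gives numerical examples, and Section~\ref{secVI} concludes.

Boldface capitals denote sequences of length $n$. Logarithms are natural, so one bit is $\log 2$. We write $c(x)=\frac12\log(1+x)$, $h_2$ for binary entropy, and $R(T)=\sum_{\lambda\in T}R_\lambda$. The abbreviation w.h.p.\ means with probability tending to one.

We use the following continuity bound. If two laws of $(A,B)$, with $A$ taking $k$ values, are within $\epsilon\le 1/2$ in total variation, then
\begin{equation}\label{cont}
|H(A|B)-H'(A|B)|\le \epsilon\log k+h_2(\epsilon).
\end{equation}
To see this, couple the two laws optimally and condition on whether they agree.

\section{Preliminaries and System Model}\label{secII}

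\subsection{System Model}

Users $1,\dots,K$ send inputs $X=(X_1,\dots,X_K)$ over $n$ uses of a memoryless channel with standard Borel alphabets. The relay observes $Y$ and the destination observes $Y_d$. These outputs are conditionally independent given $X$. The relay sends the destination an index $J$ that takes at most $e^{nC_0}$ values. The destination must recover all messages from $(J,\dv Y_d)$. In the Gaussian case,
\begin{equation}\label{gauss}
Y=\dv h_r^TX+Z_r,\qquad Y_d=\dv h_d^TX+Z_d,
\end{equation}
with independent standard Gaussian noises and unit power constraints. For two users $A$ and $B$ we write $\dv h_r=[h_{ar},h_{br}]^T$ and $\dv h_d=[h_{ad},h_{bd}]^T$.

\begin{remark}
In \cite{SZV12} the relay has $n$ further uses of a Gaussian link of capacity $C_0$, and rates are normalized by $2n$, so they are half of ours. Under a per-codeword power constraint, that link can be simulated with vanishing error in total variation by an index of rate $C_0+\epsilon$ and shared randomness (rejection sampling; cf.\ \cite{KEM11}). Our bounds are continuous in $C_0$. They therefore cover analog relaying as well.
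\end{remark}

\subsection{Preliminaries on Random Codebooks}

An \emph{ensemble} has a finite partially ordered set of layers. Each layer belongs to one user, and comparable layers belong to the same user. There is a time-sharing variable $Q$, and there are symbols $U=(U_\lambda)$, one per layer, which are independent given $Q$. The input of a user is a function of $Q$ and of its own symbols, and meets its power constraint in expectation. We assume that $I(U;Y|Q)$ and $I(U;Y_d|Q)$ are finite.

Layer $\lambda$ carries an independent uniform message $M_\lambda$ with $\lceil e^{nR_\lambda}\rceil$ values. The rate of a user is the sum of the rates of its layers. The sequence $\dv Q$ is drawn i.i.d. For each $\lambda$ and each value of $(m_{\lambda'})_{\lambda'\preceq\lambda}$, a codeword is then drawn independently from $\prod_iP_{U_\lambda|Q}(\cdot|Q_i)$. The trivial order gives rate splitting. A chain gives the usual superposition coding, once each satellite symbol is written as a function of its cloud center and an independent variable. An \emph{$\ell$-letter ensemble} is an ensemble for the channel formed by $\ell$ consecutive uses.

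Let $\mc C$ consist of $\dv Q$, the codebooks, and any independent randomness used by the relay. The relay sends $J=f_{\mc C}(\dv Y)$ for an \emph{arbitrary} measurable map $f$. Rates are \emph{achievable by the ensemble} if, for some relay maps and decoders that know $\mc C$, the error probability averaged over $\mc C$ tends to zero.

A set of layers is \emph{closed} if it contains every layer below any of its members. Among the closed sets that minimize $R(T)-I(U_T;Y|Q)$, fix a maximal one, $\mc D$. Then
\begin{equation}\label{dec}
R(\mc D\setminus T)\le I(U_{\mc D};Y|U_T,Q)\qquad\text{for all closed }T\subseteq\mc D .
\end{equation}
Writing $W=(Q,U_{\mc D})$, we also have
\begin{equation}\label{margin}
\mu:=\min_{\text{closed }T\supsetneq\mc D}\big[R(T\setminus\mc D)-I(U_T;Y|W)\big]>0,
\end{equation}
with $\mu=\infty$ if $\mc D$ contains all layers. We call $\mc D$ the \emph{decodable set} and $\mu$ the \emph{margin}. The margin is the amount by which the relay fails to decode anything more.

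\subsection{Symmetric Rate Achievable Through Compute-and-Forward}

For two users, \cite[Proposition 1]{SZV12} at full power states the following. For linearly independent $\dv k,\dv t\in\mathbb Z^2$, nested lattice codes achieve every symmetric rate below
\begin{equation}\label{cof}
R^{\text{CoF}}_{\text{sym}}=\min\{\rho(\dv h_r,\dv k),\,\rho(\dv h_d,\dv t),\,C_0\},\qquad
\rho(\dv h,\dv k)=\frac12\log^+\Big(\|\dv k\|^2-\frac{(\dv h^T\dv k)^2}{1+\|\dv h\|^2}\Big)^{-1}.
\end{equation}

\section{Converses for Arbitrary Relays}\label{secIII}

\subsection{General Ensembles}

\begin{proposition}\label{p1}
Fix an ensemble, its rates, a sequence of relay maps, and $\epsilon>0$. For every large $n$ there is a random variable $V$, with $V-(W,Y)-U$ a Markov chain, such that $a=I(V;Y|U,Q)$ and $b=I(U;V|W)$ satisfy
\begin{equation}\label{ab}
a+b=I(V;Y|W)\le C_0,\qquad I(M;J|M_{\mc D},\mc C)\le n(b+\epsilon),\qquad H(J|M,\mc C)\ge n(a-\epsilon).
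\end{equation}
If the error probability tends to zero, then for large $n$ also
\begin{align}
R(T^c)&\le I(U;Y_d|U_T,Q)+C_0-a+2\epsilon\qquad\text{for all closed }T,\label{outa}\\
R(\mc D^c)&\le I(U;Y_d|W)+b+2\epsilon .\label{outb}
\end{align}
\end{proposition}

Thus, to convey information $b$ on the layers that it cannot decode, the relay must spend the same rate $a$ on describing noise as a single-letter quantizer would. The use of $H(J|M,\mc C)$ to measure this waste follows \cite{Z88}.

Let $\mc B$ consist of $\dv Q$, $M_{\mc D}$ and the codebooks of $\mc D$, and let $\mc G=(\mc C,M_{\mc D})$. All laws and densities of sequences in this section are conditional on $\mc B$, and probabilities are then averaged over $\mc B$. Let $\mc M$ be the set of message tuples of the layers outside $\mc D$, and let $\dv u(m)$ be the sequence of layer symbols for $m\in\mc M$. Put $P_{\dv U}=\prod_iP_{U|W}(\cdot|W_i)$. We compare two laws:
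\begin{itemize}
\item Under the \emph{code law} $\PP$, the sequence sent is $\dv U=\dv u(M)$.
\item Under the \emph{fresh law} $\PP'$, the sequence $\dv U\sim P_{\dv U}$ is drawn independently of the codebooks.
\end{itemize}
Under both laws the relay applies the same map $f_{\mc C}$. Primes denote quantities computed under $\PP'$.

Let $L(\dv u,\dv y)$ be the density of $P_{\dv U\dv Y}$ with respect to $P_{\dv U}\times P_{\dv Y}$. Call $m$ and $m'$ \emph{related} if they use a common codeword outside $\mc D$. Pairwise unrelated tuples have independent sequences $\dv u(m)$. Define
\[
\xi(m,\dv y)=\frac{L(\dv u(m),\dv y)}{|\mc M|},\qquad
\Delta(\dv y)=\sum_m\xi(m,\dv y),\qquad
\sigma(m,\dv y)=\sum_{m'\text{ related to }m}\xi(m',\dv y).
\]
Given $\mc G$, the code law of $(M,\dv Y)$ is $\xi(m,\dv y)P_{\dv Y}(d\dv y)$. The next lemma is a form of soft covering \cite{HV93,St98}. Its second part is the ensemble counterpart of \cite{PSS07}.

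\begin{lemma}\label{l1}
Suppose that $0<\mu<\infty$, and let $\delta>0$.
\begin{enumerate}
\item[(i)] Under $\PP$, we have $\sigma(M,\dv Y)\le e^{-n(\mu-\delta)}$ w.h.p., and $\Delta(\dv Y)\to1$ in probability.
\item[(ii)] For every finite quantizer $[\cdot]$ of $U$, the laws of $(\mc G,\dv Y,[U_i])$ under $\PP$ and $\PP'$ are within $o(1)$ in total variation, uniformly in $i$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} Condition on $(\mc B,M,\dv U,\dv Y)$. The layers in which $m'$ uses the same codeword as $M$ form a closed set $T\supseteq\mc D$. At most $|\mc M|e^{-nR(T\setminus\mc D)}$ tuples give the set $T$. For each of them, the conditional mean of $L(\dv u(m'),\dv Y)$ is the likelihood ratio $L_T$ of the pair $(\dv U_T,\dv Y)$. The conditional mean of $\sigma(M,\dv Y)$ is therefore at most
\[
\gamma=\sum_{\text{closed }T\supsetneq\mc D}L_T\,e^{-nR(T\setminus\mc D)} .
\]
By the law of large numbers, $n^{-1}\log L_T\to I(U_T;Y|W)$. Hence $\gamma\le e^{-n(\mu-\delta/2)}$ w.h.p., and Markov's inequality gives the bound on $\sigma$.

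Let $\pi_i=P_{[U]|W,Y}([U_i]\,|\,W_i,Y_i)$. It is positive almost surely, and its law does not depend on $i$ or $n$. The likelihood ratio of the two laws in (ii) is
\[
\Gamma=\pi_i^{-1}\sum_m\xi(m,\dv Y)\,\dv 1\{[u_i(m)]=[U_i]\}.
\]
The tuples unrelated to $M$ contribute at most $1$ to its conditional mean, and the others at most $\gamma/\pi_i$. So there is an event $\mc E$ of probability $1-o(1)$ with $\E[\Gamma\dv 1_{\mc E}]\le1+o(1)$. As for any likelihood ratio, $\E[1/\Gamma]\le1$. Therefore $\E[(\Gamma+1/\Gamma-2)\dv 1_{\mc E}]\to0$, and $\Gamma\to1$ in probability. The total variation distance equals $\E(1-1/\Gamma)^+$, which proves (ii). A constant quantizer gives $\Gamma=\Delta(\dv Y)$, which completes (i). \qed

\textbf{Proof of Proposition~\ref{p1}:} If $\mc D$ contains all layers, a constant $V$ satisfies \eqref{ab}, and only Step 3 is needed.

\underline{\textit{Step 1)}} Work under $\PP'$. Let $\tau$ be uniform on $\{1,\dots,n\}$, let $(Q,U,Y)$ be the $\tau$th letter, and put $V=(\tau,\mc G,J,Y^{\tau-1})$. The letters are independent under $\PP'$, so $V-(W,Y)-U$ is a Markov chain, and
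\begin{equation}\label{sumab}
n(a+b)=nI(V;Y|W)=\sum_iI'(J;Y_i|\mc G,Y^{i-1})=H'(J|\mc G)\le nC_0 .
\end{equation}

\underline{\textit{Step 2)}} Choose a finite quantizer with $I(U;Y|[U],W)\le\epsilon/2$. By the Markov chain, $I(U;Y|[U],V,W)\le\epsilon/2$ as well. Under $\PP$, the symbol $U_i$ is a function of $(M,\mc G)$. Using Lemma~\ref{l1} and \eqref{cont} to change the law,
\begin{align*}
I(M;\dv Y|J,\mc G)&\ge\sum_iI([U_i];Y_i|J,\mc G,Y^{i-1})\ge nI'([U];Y|V,W)-o(n)\\
&\ge n\big(I(U;Y|W)-b-\epsilon/2\big)-o(n).
\end{align*}
Also $I(M;\dv Y|\mc G)\le nI(U;Y|W)$. Subtracting gives $I(M;J|\mc G)\le n(b+\epsilon/2)+o(n)$. Lemma~\ref{l1} and \eqref{cont} also give $H(J|\mc G)=H'(J|\mc G)+o(n)$. With \eqref{sumab}, this yields $H(J|M,\mc C)\ge n(a-\epsilon/2)-o(n)$, and \eqref{ab} follows.

\underline{\textit{Step 3)}} For closed $T$, Fano's inequality gives
\[
nR(T^c)\le nI(U;Y_d|U_T,Q)+I(M;J|M_T,\mc C,\dv Y_d)+o(n).
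\]
Since $J$ and $\dv Y_d$ are independent given $(M,\mc C)$, this reads
\begin{equation}\label{fano}
nR(T^c)\le nI(U;Y_d|U_T,Q)+H(J|M_T,\mc C,\dv Y_d)-H(J|M,\mc C)+o(n).
\end{equation}
Bounding the first entropy by $nC_0$ gives \eqref{outa}. Taking $T=\mc D$ and dropping $\dv Y_d$ from it gives \eqref{outb}. \qed

\subsection{Gaussian Codebooks}

The bound \eqref{outb} ignores the overlap between what the relay reports and what the destination has already heard. The next proposition accounts for it exactly. Each user now has a single layer $U_k=X_k\sim\mc N(0,1)$, and there is no time sharing. Smaller powers can be absorbed into the gains. We write $\dv h_{r,S}$ and $\dv h_{d,S}$ for the gains of a set $S$ of users.

\begin{proposition}\label{p2}
Consider the channel \eqref{gauss} with any number of users and any gains. Let $(R_1,\dots,R_K)$ be positive rates with decodable set $\mc D$ and margin $\mu>\log2$. If Gaussian codebooks achieve these rates, then for some $\omega\in[0,1)$,
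\begin{align}
R(S)&\le\tfrac12\log\det\big(\dv I+\dv h_{d,S}\dv h_{d,S}^T+\omega\,\dv h_{r,S}\dv h_{r,S}^T\big)&&\text{for all nonempty }S\subseteq\mc D^c,\label{ga}\\
R(S)&\le c(\|\dv h_{d,S}\|^2)+C_0+\tfrac12\log(1-\omega)&&\text{for all nonempty }S.\label{gb}
\end{align}
Conversely, if \eqref{ga} and \eqref{gb} hold, then all rate tuples that are strictly smaller in each component are achievable. They are achieved by a relay that decodes $\mc D$ and does not use the other codebooks.
\end{proposition}

The proof rests on the following lemma. It says that even an exponentially long note about the codebooks, written after seeing $\dv Y$, does not reveal which law is in force. Its moment argument resembles that of \cite{IK10}, and its statement resembles results on random oracles with auxiliary input \cite{U07}.

\begin{lemma}\label{l2}
Let $F$ be generated from $(\mc G,\dv Y)$ by the same kernel under both laws. If $I'(F;\mc G|\mc B,\dv Y)\le e^{n\nu}$ with $0\le\nu<\mu<\infty$, then the laws of $(\mc B,\dv U,\dv Y,F)$ under $\PP$ and $\PP'$ are within $o(1)$ in total variation.
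\end{lemma}

\textbf{Proof:} Let $\phi(\dv u)=\phi(\mc B,\dv u,\dv Y,F)$ take values in $[0,1]$. Fix $\nu'\in(\nu,\mu)$ and put $t=\lceil e^{n\nu'}\rceil$. Draw $(\mc G,\dv Y,F)$ from $\PP'$, and then draw $t$ conditionally independent guesses $M^1,\dots,M^t$. Each guess equals $m$ with probability $\xi(m,\dv Y)/\max\{1,\Delta(\dv Y)\}$, and is void with the remaining probability.

Let $\alpha_s=\phi(\dv u(M^s))$ if $M^s$ is neither void nor related to another guess, and $\alpha_s=0$ otherwise. Let $\beta=\int\phi(\dv u)L(\dv u,\dv Y)P_{\dv U}(d\dv u)$, whose mean is $\E'\phi$. Given $M^1$, each other guess is related to it with probability at most $\sigma(M^1,\dv Y)$. By Lemma~\ref{l1}(i), the mean of $\alpha_1$ is therefore at least
\begin{equation}\label{low}
\E\left[\phi(\dv U)\,\frac{(1-t\sigma(M,\dv Y))^+}{\max\{1,\Delta(\dv Y)\}}\right]=\E\phi-o(1).
\end{equation}

Now consider a reference experiment, which is the same except that $\mc G$ is independent of $(\dv Y,F)$ given $\mc B$. The divergence of the actual experiment from the reference is $I'(F;\mc G|\mc B,\dv Y)$. For a set $A$ of indices, $\prod_{s\in A}\alpha_s$ vanishes unless the guesses in $A$ are pairwise unrelated. In the reference experiment, its mean given $(\mc B,\dv Y,F)$ is thus at most
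\[
\sum_{(m^s)\text{ pairwise unrelated}}\E_{\rm ref}\Big[\prod_{s\in A}\xi(m^s,\dv Y)\,\phi(\dv u(m^s))\,\Big|\,\mc B,\dv Y,F\Big]\le\beta^{|A|},
\]
because the factors are independent with mean $\beta/|\mc M|$. Expanding the product gives
\[
\E_{\rm ref}\prod_{s=1}^t\frac{1+\alpha_s/n}{1+\beta/n}\le1 .
\]
By the variational formula for divergence and the symmetry of the guesses, the mean of $\log(1+\alpha_1/n)-\log(1+\beta/n)$ in the actual experiment is at most $e^{n\nu}/t$. Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$, the mean of $\alpha_1-\beta$ is at most $1/(2n)+ne^{n\nu}/t$. With \eqref{low}, this gives $\E\phi\le\E'\phi+o(1)$, uniformly in $\phi$. \qed

Lemmas~\ref{l1} and~\ref{l2} use only \eqref{margin}. They remain true, with the same $\mc D$, if $Y$ is replaced by any other memoryless observation with positive margin.

\textbf{Proof of Proposition~\ref{p2}:}

\textit{Converse:} If $\mc D$ contains all users, \eqref{fano} gives the claim with $\omega=0$. Otherwise let $\Theta$ be either $X$, or $(X_{S^c},Y_d)$ for a nonempty $S\subseteq\mc D^c$. Steps 1--4 prove that
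\begin{equation}\label{transfer}
H(J|M,\mc C)\ge H'(J|\dv X,\mc G)-o(n),\qquad H(J|\Th,\mc G)\le H'(J|\Th,\mc G)+o(n).
\end{equation}

\underline{\textit{Step 1)}} Under both laws, pass each letter of $\Th$ through the single-letter channel $P_{Y|\Theta}$ to obtain a second output $\tY$. At the single-letter level, $Y$ and $\tilde Y$ are independent Gaussian variables given $\Theta$, with equal means and the same constant variance. Hence
\[
\kappa:=I(Y;\Theta|\tilde Y,W)=I(\tilde Y;\Theta|Y,W)\le h(Y-\tilde Y)-h(Y|\Theta)=\tfrac12\log2 .
\]
Since $I(X;\tilde Y|Y,W)\le\kappa$, the observation $(Y,\tilde Y)$ has margin at least $\mu-\kappa$. As $\mu>2\kappa$, we can fix $\delta>0$ with $\kappa+4\delta<\mu-\kappa$.

\underline{\textit{Step 2)}} Write $p(\dv y|\Th)$ and $p(\dv y|\tY)$ for the conditional densities under $\PP'$. Write $q(j|\Th)$ and $q(j|\tY)$ for their integrals over the cell $f_{\mc C}^{-1}(j)$. Put $N=\lceil e^{n(\kappa+3\delta)}\rceil$, and draw $\dv Y^{(1)},\dots,\dv Y^{(N)}$ independently from $p(\cdot|\tY)$ conditioned on the cell $f_{\mc C}^{-1}(J)$. Let $F$ consist of these samples and the integer
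\[
k=\min\{\lceil-\log q(J|\tY)\rceil,\ \lceil n(C_0+\delta)\rceil\}.
\]
Comparing with a uniform $k$ and unconditioned samples, we get for large $n$
\[
I'(F;\mc G|\mc B,\dv Y,\tY)\le O(\log n)+NH'(J|\mc G,\tY)\le e^{n(\kappa+4\delta)} .
\]
So Lemma~\ref{l2} applies to the observation $(Y,\tilde Y)$. Given $(\dv X,\dv Y,\tY)$, the sequence $\Th$ is independent of $F$ and has the same law under $\PP$ and $\PP'$. Therefore the statistic
\[
\hat q=\frac{e^{-k}}{N}\sum_{s=1}^N\Lambda(\dv Y^{(s)}),\qquad \Lambda(\dv y)=\frac{p(\dv y|\Th)}{p(\dv y|\tY)},
\]
has the same law under $\PP$ and $\PP'$, up to $o(1)$ in total variation.

\underline{\textit{Step 3)}} We claim that $\hat q$ estimates $q:=q(J|\Th)$. More precisely, w.h.p.,
\begin{align}
\hat q&\le e^{\sqrt n}\,q&&\text{under both laws},\label{e1}\\
\hat q&\ge q/(4e)&&\text{under $\PP'$, and also under $\PP$ if }\Theta=X.\label{e2}
\end{align}
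First, $q(J|\tY)\ge e^{-n(C_0+\delta)}$ w.h.p.\ under $\PP'$, and so also under $\PP$ by Lemma~\ref{l1}(ii). On this event $e^{-k}\le q(J|\tY)\le e^{1-k}$. Given everything except the samples, $\Lambda(\dv Y^{(s)})$ has mean $r=q/q(J|\tY)$. Markov's inequality gives \eqref{e1}.

In the cases covered by \eqref{e2}, $\dv Y$ has density $p(\cdot|\Th)$ given $(\mc G,\Th,\tY)$. Hence the mean of $1/r$ is at most one, and $r\ge e^{-n\delta}$ w.h.p. Put $\Lambda_0=e^{n(\kappa+\delta)}$. By the law of large numbers, $\Lambda(\dv Y)\le\Lambda_0$ w.h.p. So the conditional probability $w$ of this event given $(\mc G,\Th,\tY,J)$ is at least $1/2$ w.h.p. The average of the $N$ terms $\Lambda(\dv Y^{(s)})\dv 1\{\Lambda(\dv Y^{(s)})\le\Lambda_0\}$ has conditional mean $wr$ and variance at most $\Lambda_0wr/N$. By Chebyshev's inequality it is at least $r/4$, except with conditional probability at most $4\Lambda_0/(Nwr)\le8e^{-n\delta}$. This proves \eqref{e2}.

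\underline{\textit{Step 4)}} Let $\chi(x)=\min\{nC_0,(-\log x)^+\}$. By Step 2, $\E\chi(\hat q)=\E'\chi(\hat q)+o(n)$. If $J$ has a mass function $P$ on at most $e^{nC_0}$ points, then $-\log P(J)>nC_0+x$ has probability at most $e^{-x}$. Its entropy therefore exceeds the mean of $\chi(P(J))$ by at most one. Using both \eqref{e1} and \eqref{e2} under $\PP'$, we obtain
\begin{equation}\label{chi}
\E\chi(\hat q)=H'(J|\Th,\mc G)+o(n).
\end{equation}
For $\Theta=X$, \eqref{e2} gives $H(J|M,\mc C)=\E[-\log q]\ge\E\chi(\hat q)-o(n)$. For general $\Theta$, let $\bar q=\PP(J|\Th,\mc G)$. Then $\E[q/\bar q]\le1$, so that $\hat q\le e^{2\sqrt n}\,\bar q$ w.h.p.\ by \eqref{e1}. Hence $H(J|\Th,\mc G)\le\E\chi(\hat q)+o(n)$. With \eqref{chi}, these two bounds prove \eqref{transfer}.

\underline{\textit{Step 5)}} The rest is a standard calculation under $\PP'$, as in \cite{O97}. Put $na=H'(J|\dv X,\mc G)$ and $\omega=1-e^{-2a}$; these do not depend on $S$. For $\Theta=(X_{S^c},Y_d)$, put $n(a+b)=H'(J|\Th,\mc G)$. Given $\Theta$, the signal $G=\dv h_r^TX$ is Gaussian with variance
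\[
v=\dv h_{r,S}^T\big(\dv I+\dv h_{d,S}\dv h_{d,S}^T\big)^{-1}\dv h_{r,S}.
\]
We have $I'(\dv G;J|\Th,\mc G)=nb$ and $I'(\dv Y;J|\Th,\mc G)=n(a+b)$. If $v=0$, then $b=0$. Otherwise, up to a function of $\Theta$, $G$ equals $\frac{v}{1+v}Y$ plus a Gaussian variable of variance $\frac{v}{1+v}$ that is independent of $(Y,\Theta)$. The conditional entropy power inequality \cite{GK11} gives
\[
ve^{-2b}\ge\frac{v^2}{1+v}\,e^{-2(a+b)}+\frac{v}{1+v},\qquad\text{that is,}\qquad b\le c(\omega v).
\]
By \eqref{fano} and \eqref{transfer}, $R(S)\le c(\|\dv h_{d,S}\|^2)+c(\omega v)+o(1)$, and the two terms add up to the right side of \eqref{ga}. For arbitrary $S$, they also give $R(S)\le c(\|\dv h_{d,S}\|^2)+C_0-a+o(1)$. Passing to a subsequence along which $a\in[0,C_0]$ converges proves \eqref{ga} and \eqref{gb}.

\textit{Achievability:} This is the usual analysis of compress-and-forward with joint decoding \cite{EZCS19,GK11}. By \eqref{dec}, the relay can decode $M_{\mc D}$ at the smaller rates. It subtracts these codewords and quantizes the rest with the test channel $V=Y-\dv h_{r,\mc D}^TX_{\mc D}+Z_q$, where $Z_q\sim\mc N(0,1/\omega-1)$; if $\omega=0$, $V$ is constant. It sends a random hash of $M_{\mc D}$ and the quantization index. The destination looks for a message tuple that, with some index, matches the hash and is jointly typical with $\dv Y_d$.

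Consider the candidates that are wrong exactly on $S$. Those with the true $M_{\mc D}$ and the true index are excluded if $R(S)<I(X_S;V,Y_d|X_{S^c})$, which follows from \eqref{ga}. The others match the hash with probability $e^{-nC_0+o(n)}$. The expected number of typical ones among them has exponent at most $R(S)-I(X_S;Y_d|X_{S^c})+I(V;Y|X)$. Since $I(V;Y|X)=-\frac12\log(1-\omega)$, they are excluded by \eqref{gb}. \qed

\begin{remark}
Take any channel of \cite{SZV12} with $h_{ar}h_{br}\ne0$, linearly independent $\dv h_r$ and $\dv h_d$, and a nonzero relay link. Scale all gains by $\sqrt{\text{snr}}$. With $\mc D=\emptyset$ and $\omega=1/2$, the scheme above achieves the symmetric rate $\frac12\log\text{snr}-O(1)$. Any power allocation that does as well keeps both powers bounded away from zero, by the single-user cut-set bounds. Then $I(X_k;Y)=O(1)$, so $\mc D=\emptyset$ and $\mu\to\infty$. The right sides of \eqref{ga} and \eqref{gb} are nondecreasing in the powers. Hence, at all sufficiently high SNR, no power allocation and no relay map for Gaussian codebooks improves on the symmetric rate of full-power compress-and-forward with joint decoding.
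\end{remark}

\section{Symmetric Rates Comparison}\label{secIV}

We now return to general ensembles and compare them with compute-and-forward.

\subsection{The Two-User Gaussian Channel}

For $g,h>0$, consider the channels
\begin{equation}\label{family}
\dv h_r=[g,g]^T,\qquad \dv h_d=[h,0]^T,\qquad C_0=c(h^2),\qquad g^2\ge h^2+\tfrac12 .
\end{equation}

\begin{proposition}\label{p3}
The symmetric capacity of \eqref{family} is $C_0$, and compute-and-forward achieves it.
\begin{enumerate}
\item[(i)] If $1+2g^2\ge(1+h^2)^2$, Gaussian codebooks achieve every symmetric rate below $C_0$.
\item[(ii)] If $1+2g^2<(1+h^2)^2$, then for every $\ell$ there is an $\eta=\eta(g,h,\ell)>0$ such that no $\ell$-letter ensemble achieves a symmetric rate above $C_0-\eta$. Moreover, on an open neighborhood of $(\dv h_r,\dv h_d,C_0)$, which depends on $\ell$, no $\ell$-letter ensemble achieves a symmetric rate above $R^{\text{CoF}}_{\text{sym}}-\eta/2$.
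\end{enumerate}
\end{proposition}

Case (ii) occurs for a nonempty interval of $g$ whenever $h>1$. The gap $\eta$ does not depend on the input laws or on the number of layers. This uniformity comes from the next lemma.

\begin{lemma}\label{l3}
Fix $\ell$, $P$ and $b_0>0$. There is an $a_0>0$ with the following property. Let $Y=G+Z$ in $\mathbb R^\ell$, where $\E\|G\|^2\le P$ and $Z$ is standard Gaussian and independent of $(G,W)$. If $V-(W,Y)-G$ is a Markov chain and $I(V;Y|G,W)\le a_0$, then $I(G;V|W)\le b_0$.
\end{lemma}

\textbf{Proof:} For large $t$, split the ball of radius $t$ into $O(t^{2\ell})$ cells of diameter at most $1/t$, and let its complement be one more cell. Let $[G]$ be the cell containing $G$. Then
\[
I(G;V|W)\le I([G];V|W)+I(G;Y|[G]).
\]
The outer cell has probability at most $P/t^2$. Applying the Gaussian capacity bound in each cell shows that the last term is at most $\frac1{2t^2}+\frac{\ell P}{2t^2}\log(1+t^2)$.

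All standard Gaussian laws centered in the ball dominate $\theta_t\psi_t$, for some $\theta_t>0$ and some probability law $\psi_t$. Let $\bar P_{V|W}$ be the law of $V$ given $W$ when $Y$ is drawn from $\psi_t$. By Pinsker's inequality, the mean total variation distance between $P_{V|Y,W}$ and $P_{V|G,W}$ is at most $\sqrt{a_0}$. By domination and convexity, $P_{WGV}$ is then within $\epsilon=P/t^2+\sqrt{a_0}/\theta_t$ of $P_{WG}\bar P_{V|W}$. Under the latter law $V$ and $G$ are independent given $W$. So \eqref{cont} gives $I([G];V|W)\le O(\epsilon\log t)+h_2(\epsilon)$. Choose first $t$ large and then $a_0$ small. \qed

\textbf{Proof of Proposition~\ref{p3}:} The message of $B$ reaches the destination only through the relay, so its rate is at most $C_0$. With $\dv k=[1,1]^T$ and $\dv t=[1,0]^T$, \eqref{cof} equals $\min\{\frac12\log(\frac12+g^2),c(h^2),C_0\}=C_0$. In case (i), the relay decodes both messages and forwards that of $B$, and the destination decodes $A$ directly.

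For (ii), consider any gains with $|h_{ad}|\le|h_{ar}|$, and an $\ell$-letter ensemble that achieves the symmetric rate $R$ per channel use. Apply Proposition~\ref{p1} to the $\ell$-fold channel. Taking for $T$ the layers of $A$ in \eqref{outa} gives
\begin{equation}\label{s1}
\ell R\le\ell\,c(h_{bd}^2)+\ell C_0-a+2\epsilon .
\end{equation}
Given $W$, the inputs $X_a$ and $X_b$ are independent. Given also $X_b$, the output $Y_d$ is a stochastically degraded version of $Y$. Therefore
\[
I(U;Y_d|W)\le I(X_a;Y_d|X_b,W)+I(X_b;Y_d|X_a,W)\le I(U;Y|W)+\ell\,c(h_{bd}^2).
\]
Add \eqref{outb} to \eqref{dec} with $T=\emptyset$, and use $I(U;Y|Q)\le\ell\,c(\|\dv h_r\|^2)$. This gives
\begin{equation}\label{s2}
2\ell R\le\ell\,c(\|\dv h_r\|^2)+\ell\,c(h_{bd}^2)+b+2\epsilon .
\end{equation}

Let $d=2c(h^2)-c(2g^2)$, which is positive in case (ii), and let $b_0=\ell d/2$. With $G=h_{ar}X_a+h_{br}X_b$, we have $a=I(V;Y|G,W)$ and $b=I(G;V|W)$. The moment $\E\|G\|^2$ is bounded uniformly for gains near \eqref{family}. So Lemma~\ref{l3} gives a single $a_0>0$ such that either $a>a_0$ or $b\le b_0$. Using \eqref{s1} in the first case and \eqref{s2} in the second, and letting $\epsilon\to0$,
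\[
R\le\max\Big\{c(h_{bd}^2)+C_0-\frac{a_0}{\ell},\ \ \frac{c(\|\dv h_r\|^2)+c(h_{bd}^2)}2+\frac d4\Big\}.
\]
At the channel \eqref{family}, the right side is $C_0-\eta$ with $\eta=\min\{a_0/\ell,d/4\}$. Both this bound and \eqref{cof} are continuous in $(\dv h_r,\dv h_d,C_0)$, and $|h_{ad}|<|h_{ar}|$ holds near \eqref{family}. This proves the last claim. \qed

\subsection{Several Relays}

We turn to a binary counterpart of the multi-relay setting of \cite{SZV14}, without direct links. There are $K$ users with binary inputs and $K$ relays, where $K$ is even. Relay $s$ observes
\begin{equation}\label{binary}
Y_s=\bigoplus_{k\ne s}X_k\oplus Z_s ,
\end{equation}
where the $Z_s$ are independent Bernoulli$(p)$ variables and $0<p<1/2$. Each relay knows the codebooks and sends the destination an arbitrary function $J_s$ of its observation, at rate $C_0=\log2-h_2(p)$.

\begin{proposition}\label{p4}
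The symmetric capacity of \eqref{binary} is $C_0$, and compute-and-forward with a linear code achieves it. The supremum $R^{\text{rand}}_{\text{sym}}$ of the symmetric rates achievable by single-letter ensembles satisfies
\[
\frac2K\,C_0\le R^{\text{rand}}_{\text{sym}}\le\Big(\frac2K+1-2p\Big)C_0 .
\]
In particular, $C_0/R^{\text{rand}}_{\text{sym}}\to K/2$ as $p\to1/2$.
\end{proposition}

The proof splits the layers into those that no relay can decode and those that some relay can decode.

\textbf{Proof:} The links carry at most $KC_0$ in total. If all users employ the same capacity-approaching linear code for the binary symmetric channel, each relay can decode and forward its sum of codewords. The coefficient matrix in \eqref{binary} is its own inverse modulo $2$, because $K$ is even. So the symmetric capacity is $C_0$.

For the lower bound, let the users transmit in pairs, by time sharing, while the others send zero. When users $k$ and $s$ are active, relay $k$ hears only user $s$ and relay $s$ hears only user $k$. Decode-and-forward then achieves every symmetric rate below $2C_0/K$.

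For the upper bound, let $\mc D_s$ be the decodable set of relay $s$. Put $E_s=\mc D_1\cup\dots\cup\mc D_s$ and $E_0=\emptyset$. These sets are closed.

\underline{\textit{Step 1)}} Apply \eqref{ab} to relay $s$, and let $G=\bigoplus_{k\ne s}X_k$. Given $W$, the posterior log-odds of $G$ for $Y_s=0$ and $Y_s=1$ differ by $2\log\frac{1-p}p$, unless $G$ is deterministic. So the two posteriors are within $1-2p$ in total variation. The channel from $Y_s$ to $G$ is thus a degraded version of an erasure channel with erasure probability $2p$, and
\[
b=I(G;V|W)\le(1-2p)\,I(Y_s;V|W)\le(1-2p)C_0 .
\]
The indices $J_s$ are independent given $(M,\mc C)$, and $\mc D_s\subseteq E_K$. By Fano's inequality,
\[
nR(E_K^c)\le\sum_sI(M;J_s|M_{E_K},\mc C)+o(n)\le\sum_sI(M;J_s|M_{\mc D_s},\mc C)+o(n).
\]
Hence $R(E_K^c)\le K(1-2p)C_0$.

\underline{\textit{Step 2)}} Apply \eqref{dec} to relay $s$ with $T=\mc D_s\cap E_{s-1}$. Since the layers are independent given $Q$, further conditioning on the rest of $E_{s-1}$ does not decrease the mutual information. Summing over $s$,
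\begin{equation}\label{layers}
R(E_K)\le\sum_s\big[H(Y_s|U_{E_{s-1}},Q)-H(Y_s|U_{E_s},Q)\big].
\end{equation}
Fix a value of $Q$. We use the series $\log2-h_2(\frac{1-x}2)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}$. Put $w_j=\frac{(1-2p)^{2j}}{2j(2j-1)}$, so that $\sum_jw_j=C_0$. Since the users are independent,
\[
\log2-H(Y_s|U_{E_i})=\sum_jw_j\prod_{k\ne s}\beta_{j,k}(i),\qquad
\beta_{j,k}(i)=\E\Big[\big(\E[(-1)^{X_k}|U_{E_i}]\big)^{2j}\Big].
\]
The numbers $\beta_{j,k}(i)$ lie in $[0,1]$, and they are nondecreasing in $i$ by Jensen's inequality. For fixed $j$, take independent variables $\tau_k\in\{0,\dots,K+1\}$ with $\Pr(\tau_k\le i)=\beta_{j,k}(i)$ for $0\le i\le K$. The coefficient of $w_j$ in \eqref{layers} is then
\[
\sum_{s=1}^K\Pr\Big(\max_{k\ne s}\tau_k=s\Big).
\]
Each of these maxima is the largest or the second largest of $\tau_1,\dots,\tau_K$. So at most two of the $K$ events occur together, and the sum is at most $2$. Averaging over $Q$ gives $R(E_K)\le2C_0$. Adding the bound of Step 1 and dividing by $K$ completes the proof. \qed

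\section{Numerical Examples}\label{secV}

Proposition~\ref{p2} gives the exact loss of Gaussian codebooks. Take \eqref{family} with $h^2=P\ge39$ and $g^2=P+\frac12$. The supremum of their symmetric rates, over all power allocations and all relay maps, is
\begin{equation}\label{rg}
R^{\text{G}}_{\text{sym}}=\frac12\log\frac{(1+P)(2P+3)}{4P+3}.
\end{equation}

To verify this, suppose that powers $p_a,p_b\le1$ achieve a rate $R\ge R^{\text{G}}_{\text{sym}}$. Then $e^{2R}>(1+P)/2\ge20$. The cut-set bounds $R\le c(g^2p_b)$ and $2R\le c(h^2p_a)+C_0$ give $1+g^2p_b>(1+P)/2$ and $1+g^2p_a>(1+P)/4$. Hence $e^{2I(X_k;Y)}<5$ for both users, while $e^{2I(X;Y)}\le2(1+P)$. It follows that $\mc D=\emptyset$ and $\mu>\log2$. For $S=\{B\}$, Proposition~\ref{p2} gives
\[
R\le\min\big\{c(\omega g^2),\ C_0+\tfrac12\log(1-\omega)\big\}.
\]
The right side is largest at $\omega=h^2/(1+h^2+g^2)$, where it equals \eqref{rg}. At full power this $\omega$ also satisfies the other constraints, so all symmetric rates below \eqref{rg} are achievable.

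The table lists symmetric rates in bits. Decode-and-forward achieves $\frac12c(2g^2)$ here.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$P$ & Decode-and-forward & Gaussian codebooks, best relay & Compute-and-forward (capacity)\\
\hline
63 & 1.750 & 2.508 & 3.000\\
255 & 2.250 & 3.502 & 4.000\\
1023 & 2.750 & 4.501 & 5.000\\
\hline
\end{tabular}
\end{center}

The loss tends to half a bit per user as $P\to\infty$. In the binary network with $K=100$ and $p=0.495$, Proposition~\ref{p4} shows that single-letter ensembles reach at most $3\%$ of capacity.

\section{Conclusion}\label{secVI}

We studied independent random codebooks on multiaccess relay channels, with no restriction on the relay. On an open set of Gaussian channels, compute-and-forward outperforms all ensembles of a given block length. On binary networks with many relays, it outperforms all single-letter ensembles by an unbounded factor. In these cases no relay operation can make up for the lack of common structure in the users' codes. For Gaussian codebooks with a margin above one bit, we also identified the optimal relay.

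Two questions remain open. We do not know whether Proposition~\ref{p2} holds for margins of at most one bit, where we have only the outer bound of Proposition~\ref{p1}. We also have not determined the true size of the gap in Proposition~\ref{p3}, or how fast it closes as $\ell$ grows.

\end{document}
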